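\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\WQ}{W^{\mathbb Q}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ent}{\operatorname{Ent}}
\allowdisplaybreaks

\title{Sharp End-to-End Rates for Adjoint-to-Control Recovery\\ in Convexly Constrained Portfolio Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjoint-to-control recovery turns a reference portfolio policy with value loss $\eps$ into a new control by one pointwise maximization. The known policy-error bound is $O(\sqrt\eps)$. It assumes quadratic growth, compact state localization, bounded adjoints, and a stability bridge. We consider bounded convex constraints on the risky exposure and on the consumption--wealth ratio, which has a positive floor when consumption is present. Suppose that the interest rate and the market price of risk are bounded, and that relative risk aversion lies between two positive constants. We prove the square-root rate along the reference rollout, in a marginal-utility-weighted norm, without any of the four assumptions. The recovered control has true expected-utility loss $O(\eps)$.

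For constant relative risk aversion (CRRA), the order improves. The $L^p$ error is $O(\eps^{1/p})$ for $1<p\le2$, and the $L^1$ error is $O(\eps\sqrt{\log(1/\eps)})$. If the reference is a function of time and a nondegenerate $d$-dimensional factor, the $L^2$ error on compact regions away from time zero is $O(\eps^{1/2+1/(d+2)})$. If also the factor is Ornstein--Uhlenbeck, the constraint set is fixed, and the market coefficients are bounded, Lipschitz and nondegenerate, the true loss is $O(\eps/\log(1/\eps))$. Numerical errors enter additively. All these rates are attained. For every non-CRRA utility in the class, the exponent $1/2$ cannot be improved, even in $L^1$.
\end{abstract}

\section{Introduction}

The investment and consumption problem of \citet{Merton} rarely has an explicit solution once stochastic opportunities are combined with trading constraints, although martingale and duality methods still characterize the optimum \citep{KLS,CK}. In practice one trains an approximately optimal policy and then tries to correct it. \citet{JHKL} do so in a single step. They freeze the realized actions of the trained \emph{reference}, estimate its first- and second-order adjoints, and maximize the generalized Hamiltonian of \citet{Peng} over the feasible actions. This last map, the \emph{decoder}, is a quadratic program (QP) in the risky weights.

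Their end-to-end result, Theorem~2, says that reference loss $\eps$ and numerical error $\eta$ give policy error $O(\sqrt\eps+\eta)$ and local QP gap $O(\eps+\eta^2)$. It rests on four hypotheses. The objective has quadratic growth in the unweighted process norm. The states stay in a compact set. The adjoints and their martingale coefficients are essentially bounded. Finally, a \emph{common-state bridge} postulates that the reference adjoints are $O(\sqrt\eps)$-accurate at the deployment states. The authors show that the first hypothesis fails in the Merton model (their Section~OA.2). They also remark that recovery does not in general improve the order of the policy error (their Appendix~D). Their theorem does not bound the expected utility of the recovered control.

The closest related work asks different questions. \citet{HKJ} iterate the recovery map, compare it with dynamic-programming policy improvement, and prove convergence for CRRA portfolios under alignment hypotheses. On a fixed time grid, \citet{Huh} converts a value bound into a sharp $O(\sqrt\eps)$ distance bound for the reference itself, under Bellman curvature conditions. For CRRA utility and wealth-independent references, exact recovery is a policy-improvement step, and the Newton character of that step goes back to \citet{PB}. For diffusions, see \citet{KSS} for exponential convergence, and \citet{Gomes} and \citet{Miao} for local or model-specific quadratic convergence. Those results concern sequences of iterates or measure the input error in a function-space norm. Here there is one step, and the only smallness information is the number $\eps$.

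We prove three groups of results, summarized here for exact numerics.
\begin{enumerate}[label=(\roman*)]
\item \emph{A utility guarantee from primitive assumptions.} In a bounded market, with relative risk aversion between two positive constants, utility loss is equivalent to the integrated Hamiltonian gap under a marginal-utility measure. The square-root rate follows in the corresponding norm, with none of the four hypotheses. The recovered control has true loss $O(\eps)$. The constants do not depend on the number of assets, and the second-order adjoint need not be estimated accurately (Theorem~\ref{thm:general}).

\item \emph{Better exponents for CRRA utility.} In a bounded market, every adapted reference gives $L^p$ error $O(\eps^{1/p})$ for $1<p\le2$, and $L^1$ error $O(\eps\sqrt{\log(1/\eps)})$ (Theorem~\ref{thm:crra}). For references that are Borel functions of time and a nondegenerate $d$-dimensional factor, the $L^2$ policy error and the integrated gap on compact regions away from time zero improve as follows:
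\[
\eps^{1/2}\ \longrightarrow\ \eps^{\frac12+\frac1{d+2}},
\qquad
\eps\ \longrightarrow\ \eps^{1+\frac2{d+2}}.
\]
This statement allows unbounded affine expected returns. With an Ornstein--Uhlenbeck factor and bounded, regular market data, the global utility loss is $O(\eps/\log(1/\eps))$ (Theorem~\ref{thm:markov}).

\item \emph{Matching lower bounds.} Each rate is attained (Proposition~\ref{prop:sharp}). Among the utilities considered, the CRRA utilities are the only ones for which the exponent $1/2$ can be improved (Proposition~\ref{prop:rigid}).
\end{enumerate}

Several tools are borrowed. The marginal-utility measure is familiar from sensitivity analysis \citep{KS,LMZ}. The cancellation of the second-order adjoint at the reference action appears in \citet{JHKL} and \citet{HKJ}. The weighted energy estimate in Appendix~\ref{app:crra} follows the method of \citet{BG} and \citet{BDHPS}. The logarithmic gain is in the spirit of \citet{Talagrand}.

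Our constraints are convex and are stated relative to wealth. They include the no-borrowing simplex and the proportional consumption cap of \citet{JHKL}, and no regularity of active sets is needed. We do not treat the nonconvex or nonproportional wealth-dependent fibers that their conditional theorem allows. For non-CRRA utility, our upper bounds compare control processes along the reference and optimal trajectories, and not at arbitrary common states.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:adjoint} the decoder. Section~\ref{sec:main} states the upper bounds and Section~\ref{sec:sharp} the lower bounds. The proofs are in the appendices.

\section{Portfolio Problems under Convex Constraints}\label{sec:model}

\subsection{Model and Feasible Actions}

Let $W$ be a multidimensional Brownian motion on $[0,T]$ with its augmented filtration $(\mathcal F_t)$, and write $\E_t$ for conditional expectation. The interest rate $r$, the excess returns $\alpha\in\R^n$, and the return loading $v$ are progressively measurable, with $\Sigma=vv^\top\succ0$. The market price of risk is $\theta=v^\top\Sigma^{-1}\alpha$.

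We describe risky weights $\pi$ by their \emph{exposure} $\phi=v^\top\pi$, so that $|\phi-\phi'|^2=(\pi-\pi')^\top\Sigma(\pi-\pi')$. Consumption is $cX$. For $a=(\phi,c)$, wealth and objective are
\[
\frac{dX_t}{X_t}=(r_t+\theta_t\cdot\phi_t-c_t)\,dt+\phi_t\cdot dW_t,
\qquad
J(a)=\E\Big[\int_0^T\kappa_tU(c_tX_t)\,dt+U(X_T)\Big],
\]
where $X_0=x_0>0$ and $\kappa$ is deterministic. Discount rate $\rho$ and bequest weight $K>0$ correspond to $\kappa_t=e^{\rho(T-t)}/K$. A control is \emph{admissible} if it is progressively measurable with values in $E_t\times\mathcal I$, where $E_t=v_t^\top\mathcal K_t$.

\begin{assumption}[Preferences and Feasible Sets]\label{ass:basic}
There are constants $B\ge1$ and $0<\gamma_0\le\gamma_1$ such that:
\begin{enumerate}[label=(\roman*)]
\item \emph{Risk aversion.} $U\in C^2(0,\infty)$, $U'>0$, and $R(x):=-xU''(x)/U'(x)\in[\gamma_0,\gamma_1]$.
\item \emph{Portfolios.} The sets $\mathcal K_t\subset\R^n$ are nonempty, compact, convex, progressively measurable, and independent of the control. Moreover $|\phi|\le B$ on $E_t$.
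\item \emph{Consumption.} Either $\mathcal I$ is a closed subinterval of $[1/B,B]$ and $\kappa_t\in[1/B,B]$, or $\mathcal I=\{0\}$ and $\kappa=0$. In the second case all consumption terms are omitted.
\end{enumerate}
\end{assumption}

By \emph{CRRA utility} we mean $U'(x)=x^{-\gamma}$, and we then take $\gamma_0=\gamma_1=\gamma$.

\subsection{Two Market Classes}

\begin{assumption}[Bounded Market]\label{ass:bounded}
$|r_t|\le B$ and $|\theta_t|\le B$.
\end{assumption}

\begin{assumption}[Factor Market]\label{ass:factor}
There is an $\R^d$-valued factor, $d\ge1$, with
\[
dY_t=b_Y(t,Y_t)\,dt+\sigma_Y(t,Y_t)\,dW_t,\qquad Y_0=y_0,
\]
and the following hold.
\begin{enumerate}[label=(\roman*)]
\item \emph{Factor.} The coefficients are continuous, and Lipschitz in $y$ uniformly in $t$. Also $B^{-1}I\preceq\sigma_Y\sigma_Y^\top\preceq BI$.
\item \emph{Market.} $r,\alpha,v,\mathcal K$ are Borel functions of $(t,Y_t)$, with $|r|+|\theta|\le B(1+|y|)$.
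\end{enumerate}
\end{assumption}

Under Assumption~\ref{ass:bounded}, or under Assumption~\ref{ass:factor} with CRRA utility and $\gamma\ne1$, there is an optimal control $a^*$ (Lemmas~\ref{lem:apriori} and~\ref{lem:pde}). Stars mark objects associated with $a^*$. Unstarred objects belong to the reference $a$, and $\Delta$ denotes the difference, as in $\Delta\phi=\phi-\phi^*$.

\section{Wealth Adjoints and Pointwise Recovery}\label{sec:adjoint}

\subsection{Adjoints of a Frozen Reference}

Put $\psi(x)=xU'(x)$. When the process $a$ is frozen, future wealth is proportional to current wealth. The fixed-latent wealth adjoints $\lambda=\lambda^X$ and $P=P^{XX}$ of \citet{JHKL} are therefore given by
\begin{equation}\label{eq:adjoint}
\begin{aligned}
\Lambda_t:=X_t\lambda_t&=\E_t\Big[\int_t^T\kappa_s\psi(c_sX_s)\,ds+\psi(X_T)\Big],\\
-X_t^2P_t&=\E_t\Big[\int_t^T\kappa_s(R\psi)(c_sX_s)\,ds+(R\psi)(X_T)\Big].
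\end{aligned}
\end{equation}
We take these formulas as definitions. By the product rule they solve the wealth components of the two adjoint equations. Let $Z$ be the Brownian coefficient of $\lambda$. Then
\begin{equation}\label{eq:Lambda}
d\Lambda=\Lambda(-k\,dt+z\cdot dW),\qquad k=\frac{\kappa\psi(cX)}{\Lambda},\qquad z=\phi+\frac Z\lambda .
\end{equation}
We also set
\[
\mu=\theta+\frac Z\lambda,\qquad
\Gamma=-\frac{XP}{\lambda}\in[\gamma_0,\gamma_1],\qquad
m(s)=\frac{\kappa XU'(sX)}{\Lambda}\quad(s\in\mathcal I).
\]
Note that $k=c\,m(c)$.

\subsection{The Decoder and Its Numerical Error}

At a trial exposure $\phi'$, the portfolio block of the generalized Hamiltonian in \citet{JHKL} is
\[
X(\lambda\theta+\zeta^X+\sigma_Y^\top P^{YX})\cdot\phi'+\tfrac12X^2P|\phi'|^2,
\qquad \zeta^X=Z-XP\phi-\sigma_Y^\top P^{YX}.
\]
The mixed adjoint $P^{YX}$ cancels. Add the consumption block $\kappa U(c'X)-\Lambda c'$, divide by $\Lambda$, and subtract the value at $a$. The result is
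\begin{equation}\label{eq:ham}
\mathsf H(a')=\mu\cdot(\phi'-\phi)-\frac\Gamma2|\phi'-\phi|^2+\int_c^{c'}(m(s)-1)\,ds .
\end{equation}
\emph{Exact recovery} maximizes \eqref{eq:ham} over $E_t\times\mathcal I$. Its exposure is the Euclidean projection $\Pi_{E_t}(\phi+\mu/\Gamma)$.

Numerical recovery uses progressively measurable estimates $\widehat\lambda>0$ and $\widehat Z$, together with any progressively measurable $\widehat\Gamma\in[\gamma_0,\gamma_1]$. For instance, $\widehat Z$ may be the anchored reconstruction of \citet{JHKL}, and $\widehat\Gamma$ may be $-X\widehat P/\widehat\lambda$ clipped to that interval. The output is an admissible control $\widehat a=(\widehat\phi,\widehat c)$. Here $\widehat c$ maximizes $\kappa U(c'X)-\widehat\lambda Xc'$ over $\mathcal I$, and
\begin{equation}\label{eq:vi}
\big(\theta+\widehat Z/\widehat\lambda-\widehat\Gamma(\widehat\phi-\phi)+\mathsf r\big)\cdot(\phi'-\widehat\phi)\le0
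\qquad(\phi'\in E_t),
\end{equation}
where $\mathsf r$ is the QP stationarity residual. The numerical error is the process
\[
\eta=|\log(\widehat\lambda/\lambda)|+|\widehat Z/\widehat\lambda-Z/\lambda|+|\mathsf r|.
\]
The error in $\widehat\Gamma$ is not part of $\eta$.

Since $\widehat a$ is admissible, it can be deployed. The investor tracks the reference wealth $X$ as an auxiliary variable and applies the recovered proportions to actual wealth. The resulting expected utility is $J(\widehat a)$.

\subsection{Loss, Gap, and Norms}

For an admissible $a'$, define the normalized loss and the true local gap by
\[
\cL(a')=\frac{J(a^*)-J(a')}{\Lambda_0^*},\qquad G_t(a')=-\mathsf H^*_t(a'_t).
\]
Thus $\Lambda^*G$ is the true-input QP gap plus the consumption gap. Throughout,
\[
\eps=\cL(a),\qquad \ell(\eps)=\log(2+1/\eps),
\]
and we leave aside the trivial case $\eps=0$.

In a bounded market, define
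\[
\beta_t=\exp\Big(-\int_0^tk_s^*\,ds\Big),\qquad
\frac{d\Q}{d\mathbb P}\Big|_{\mathcal F_t}=\frac{\Lambda_t^*}{\beta_t\Lambda_0^*},\qquad
\|f\|_p=\Big(\EQ\int_0^T|f_t|^p\,dt\Big)^{1/p}.
\]
By Lemma~\ref{lem:apriori}, this density is comparable to $\psi(X^*_t)/\psi(x_0)$. Wherever optimal wealth lies in a fixed compact subset of $(0,\infty)$, these norms are thus equivalent to the unweighted norms of \citet{JHKL}.

\section{End-to-End Rates from Reference Performance}\label{sec:main}

\subsection{General Utility}

\begin{theorem}[Recovery from primitive assumptions]\label{thm:general}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:bounded} hold. There is a constant $C=C(B,T,\gamma_0,\gamma_1)$ with the following properties, for every admissible reference $a$.

\noindent\textbf{(a) Loss and gap are equivalent.} Almost everywhere $|a-a^*|^2\le CG(a)$, and
\[
C^{-1}\cL(a)\le\|G(a)\|_1\le C\cL(a).
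\]
\textbf{(b) Adjoint stability.}
\[
\|a-a^*\|_2+\Big\|\log\frac X{X^*}\Big\|_2+\Big\|\log\frac\lambda{\lambda^*}\Big\|_2+\Big\|\frac Z\lambda-\frac{Z^*}{\lambda^*}\Big\|_2\le C\sqrt\eps .
\]
\textbf{(c) Policy error, local gap, and true loss.}
\[
\|\widehat a-a^*\|_2^2+\|G(\widehat a)\|_1+\cL(\widehat a)\le C\big(\eps+\|\eta\|_2^2\big).
\]
\end{theorem}

\begin{proof}
The proof occupies Appendix~\ref{app:general}.
\end{proof}

Part (a) is a global quadratic-growth inequality, and it shows that $a^*$ is unique. It is consistent with the counterexample of \citet{JHKL}, which concerns the unweighted norm. An unbounded closed convex set, such as the no-short-sale orthant, is covered whenever the optimal, reference, and recovered exposures are bounded by $B$: intersect $E_t$ with the ball of radius $B$.

\subsection{CRRA Utility and Arbitrary References}

For CRRA utility the optimal proportions do not depend on wealth. The comparison with $a^*$ is then also a comparison at a common state.

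\begin{theorem}[Improved order below $L^2$]\label{thm:crra}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:bounded} hold with CRRA utility. There is $C=C(B,T,\gamma)$ such that, for every admissible reference,
\begin{align}
\|\widehat a-a^*\|_p&\le C\big((p-1)^{-1/2}\eps^{1/p}+\|\eta\|_p\big),\qquad 1<p\le2,\label{eq:Lp}\\
\|\widehat a-a^*\|_1&\le C\big(\eps\sqrt{\ell(\eps)}+\|\eta\|_1\big).\label{eq:L1}
\end{align}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:crra}.
\end{proof}

The reference may depend on wealth and on the entire past. Its own error can be of order $\sqrt\eps$ in all these norms, as a small constant perturbation of an interior optimum shows. In $L^1$, recovery squares this worst-case error up to a logarithmic factor.

\subsection{CRRA Utility and Factor-Feedback References}

Now let $a_t=a(t,Y_t)$. By Lemma~\ref{lem:pde}, the exact decoder and $a^*$ are functions of $(t,y)$, valid at every wealth level and every restart point. We take the numerical output $\widehat a$ and its error $\eta$ to be Borel functions of $(t,y)$ too. A \emph{deployment region} is a cylinder $\cD=[t_0,T]\times\mathbb B_L$, where $0<t_0<T$ and $\mathbb B_L=\{|y|\le L\}$. Norms on $\cD$ use Lebesgue measure.

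\begin{theorem}[Improved order in $L^2$ and in expected utility]\label{thm:markov}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:factor} hold with CRRA utility, $\gamma\ne1$. Let the reference be any feasible Borel function of $(t,y)$.

\noindent\textbf{(a) Deployment regions.} For every deployment region $\cD$ and every $p$ with $\frac{d+2}{d+1}<p<\infty$,
\begin{align}
\|\widehat a-a^*\|_{L^p(\cD)}&\le C\big(\eps^{\frac1p+\frac1{d+2}}+\|\eta\|_{L^p(\cD)}\big),\label{eq:local}\\
\|G(\widehat a)\|_{L^1(\cD)}&\le C\big(\eps^{1+\frac2{d+2}}+\|\eta\|^2_{L^2(\cD)}\big).\label{eq:localgap}
\end{align}
Here $C$ depends on the model, $\cD$, and $p$, but not on the reference.

\noindent\textbf{(b) True loss.} Suppose also that $b_Y(t,y)=b_0+b_1y$, that $\sigma_Y$ and $\mathcal K$ are constant, and that $\Sigma\succeq B^{-1}I$. Let $r,\alpha,v$ be bounded, and Lipschitz in $y$ uniformly in $t$. Then
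\begin{equation}\label{eq:log}
\|\widehat a-a^*\|_2^2+\|G(\widehat a)\|_1+\cL(\widehat a)\le C\Big(\frac{\eps}{\ell(\eps)}+\|\eta\|_2^2\Big),
\end{equation}
where $C$ depends only on the model.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:markov}.
\end{proof}

With $p=2$, part (a) improves both exponents of \citet[Theorem~2]{JHKL} for any deployment law with a bounded time--factor density supported in $\cD$. No bridge is assumed, and $\eps$ is the loss from the single initial state $(x_0,y_0)$. Logarithmic utility is omitted only because $\Lambda$ then does not depend on the control, so exact recovery has no error.

\section{Analytical Benchmarks}\label{sec:sharp}

In this section recovery is exact, $T=1$, and there is no consumption.

\subsection{Are the Rates Attained?}

Let $W=(W^0,Y)$ be a Brownian motion in $\R^{1+d}$, and take
\begin{equation}\label{eq:bench}
U(x)=-1/x,\quad x_0=1,\quad r=0,\quad\alpha=0,\quad v=I,\quad\mathcal K=[-1,1]^{1+d}.
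\end{equation}
This model satisfies the market hypotheses of all three theorems. By Jensen's inequality $a^*=0$, and so $\Q=\mathbb P$.

\begin{proposition}[Sharpness]\label{prop:sharp}
In the model \eqref{eq:bench}, each statement below holds along some family of references with $\eps\downarrow0$, with a constant $c_0>0$ independent of $\eps$.
\begin{enumerate}[label=(\roman*)]
\item For fixed $p\in(1,2]$: $\|\widehat a-a^*\|_p\ge c_0\eps^{1/p}$ and $\cL(\widehat a)\ge c_0\eps$.
\item $\|\widehat a-a^*\|_1\ge c_0\eps\sqrt{\ell(\eps)}$.
\item For fixed $p\in[1,\infty)$ and $\cD=[\frac12,1]\times\mathbb B_1$: $\|\widehat a-a^*\|_{L^p(\cD)}\ge c_0\eps^{\frac1p+\frac1{d+2}}$.
\item $\cL(\widehat a)\ge c_0\eps/\ell(\eps)$.
\end{enumerate}
In (iii) and (iv), the references are functions of $(t,Y_t)$.
\end{proposition}

Since $G(\widehat a)=|\widehat a|^2$ in this model, (iii) also shows that \eqref{eq:localgap} is sharp. By (i), the restriction on the reference in Theorem~\ref{thm:markov}(b) cannot be dropped.

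\subsection{Does the Gain Extend to Other Utilities?}

\begin{proposition}[Only CRRA utility gains]\label{prop:rigid}
Let $U$ satisfy Assumption~\ref{ass:basic}(i), with $R$ nonconstant. Take one risky asset with $r=0$, $\alpha=v=1$, $Y=W$, and $\mathcal K=[-1-1/\gamma_0,\,1+1/\gamma_0]$. There are a compact set $\cD_0\subset(0,\frac12]\times\R$, a constant $c_0>0$, and references $a(t,Y_t)$, smooth for $t<1$ and with $\eps\downarrow0$, such that
\[
\big\|(\widehat a-a^*)\one_{\cD_0}(t,Y_t)\big\|_1\ge c_0\sqrt\eps,
\qquad \cL(\widehat a)\ge c_0\eps .
\]
The reference and optimal wealth processes coincide on $[0,\frac12]$, so the first bound is at common states.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

For the convex constraints and bounded markets considered here, the square-root guarantee for recovery follows from primitive assumptions and extends to true expected utility. Whether a better order is available depends on preferences. Without CRRA utility, the adjoints can carry a first-order error and the square root is optimal. With CRRA utility, the error in the decoder input is driven by a source whose total mass is the value loss. The sharp rates then depend on how far a reference can concentrate that mass. Nonconvex fibers, nonproportional wealth constraints, and bounds on the estimation error $\eta$ are not addressed.

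\appendix
\numberwithin{equation}{section}

\section{Stability for General Utility}\label{app:general}

Assumptions~\ref{ass:basic} and~\ref{ass:bounded} hold in Appendices~\ref{app:general} and~\ref{app:crra}, and $a$ is any admissible control. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $B,T,\gamma_0,\gamma_1$. Write
\[
D=\log(X/X^*),\qquad \varrho=\Lambda/\Lambda^*,\qquad N=\log\varrho .
\]
Since $d\log\psi/d\log x=1-R$, we have
\begin{equation}\label{eq:psi}
|\log\psi(x)-\log\psi(x')|\le(1+\gamma_1)|\log(x/x')|.
\end{equation}

\subsection{A Priori Bounds}

\begin{lemma}\label{lem:apriori}
An optimal control exists, $\Q$ is a probability measure, and $\WQ=W-\int z^*dt$ is a $\Q$-Brownian motion. We have $\Lambda\asymp\psi(X)$, and hence $|N|\lesssim1+|D|$. With consumption, $k\asymp m\asymp-m'\asymp1$ on $\mathcal I$. For every stopping time $\tau\le T$ and every $j\ge1$,
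\begin{equation}\label{eq:cond}
\EQ_\tau\sup_{t\ge\tau}e^{j|\log(X_t/X_\tau)|}\le C_j,
\qquad
\EQ_\tau\int_\tau^T\big(|z^*|^2+|\Delta z|^2\big)dt\le C .
\end{equation}
\end{lemma}

\begin{proof}
The process $\log X$ has bounded coefficients, so the first bound in \eqref{eq:cond} holds under $\mathbb P$. With \eqref{eq:adjoint}, \eqref{eq:psi}, and Jensen's inequality, this gives $\Lambda\asymp\psi(X)$. The consumption bounds follow from $m(s)=\kappa\psi(sX)/(s\Lambda)$ and $-m'(s)=R(sX)m(s)/s$.

For existence, use the coordinates $(X\phi,Xc)\in L^2(dt\otimes d\mathbb P)$. Wealth is a continuous affine function of them, and the admissible set is convex and bounded. The set is also closed. Indeed, the limiting wealth of a convergent sequence is positive by Fatou's lemma and the moment bound, so the proportions converge almost everywhere along a subsequence. On this set $J$ is concave, and it is continuous by uniform integrability. Hence it attains its maximum.

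By \eqref{eq:Lambda}, the density of $\Q$ is the stochastic exponential of $\int z^*\cdot dW$. It is comparable to $\psi(X^*)/\psi(x_0)$, so it is a true martingale. The ratio of its values at $T$ and $\tau$ has bounded conditional second moment. The Cauchy--Schwarz inequality now transfers the first bound in \eqref{eq:cond} to $\Q$. Finally,
\[
d\log\Lambda^*=\big(\tfrac12|z^*|^2-k^*\big)dt+z^*\cdot d\WQ,
\qquad
dN=-\big(\tfrac12|\Delta z|^2+\Delta k\big)dt+\Delta z\cdot d\WQ .
\]
Localize and take conditional expectations. The increments of $\log\Lambda^*$ and $N$ after $\tau$ are controlled by the first bound in \eqref{eq:cond}, which proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}(a) and (b)}

\noindent\textbf{Step 1: an exact expression for the loss.}
For a progressively measurable $f$, put
\[
\langle f\rangle=\EQ\Big[\int_0^T\beta k^*f\,dt+\beta_Tf_T\Big].
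\]
The weights have total mass one on each path, and $\beta\asymp1$. Let $\xi_t=D_t+\log(c_t/c_t^*)$ for $t<T$, and let $\xi_T=D_T$. Define
\[
\Phi_t=\frac{U(xe^{\xi_t})-U(x)}{\psi(x)}=\int_0^{\xi_t}\frac{\psi(xe^s)}{\psi(x)}\,ds,
\qquad
\Psi_t=\frac{\psi(xe^{\xi_t})}{\psi(x)},
\]
where $x=c^*_tX^*_t$ for $t<T$ and $x=X^*_T$ for $t=T$. The definition of $\Q$ gives $\cL(a)=-\langle\Phi\rangle$.

Put $q=\max\{1-\gamma_0,\frac12\}\in(0,1)$. From \eqref{eq:psi} and $1-R\le q$, for either sign of $\xi$,
\begin{equation}\label{eq:Phi}
|\Phi-\xi|+|\Psi-1|^2\lesssim\xi^2e^{C|\xi|},
\qquad
\Phi\le\frac{e^{q\xi}-1}{q}.
\end{equation}
Since $\mu^*=\theta+z^*-\phi^*$,
\begin{equation}\label{eq:D}
dD=\big(\mu^*\cdot\Delta\phi-\Delta c-\tfrac12|\Delta\phi|^2\big)dt+\Delta\phi\cdot d\WQ,\qquad D_0=0 .
\end{equation}
Integration by parts yields
\begin{equation}\label{eq:mean}
\langle\xi\rangle=\EQ\int_0^T\beta\Big[\mu^*\cdot\Delta\phi-\tfrac12|\Delta\phi|^2-\Delta c+k^*\log\frac c{c^*}\Big]dt .
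\end{equation}

\noindent\textbf{Step 2: first-order conditions.}
Set $\nu^\phi(a)=-\mu^*\cdot\Delta\phi$ and $\nu^c(a)=(1-m^*(c^*))\Delta c$. Apply Step~1 to $a^*+s(a-a^*)$ with $0<s\le1$. For this control, $D/s$ has bounded coefficients under $\mathbb P$. Hence $\xi/s$ has exponential moments bounded uniformly in $s$, under $\Q$ as well. By \eqref{eq:Phi} and \eqref{eq:mean},
\[
0\le\cL\big(a^*+s(a-a^*)\big)=s\,\EQ\int_0^T\beta\big(\nu^\phi(a)+\nu^c(a)\big)dt+O(s^2).
\]
Either component of $a$ may be replaced by that of $a^*$ on any progressive set. It follows that, almost everywhere,
\begin{equation}\label{eq:foc}
\nu^\phi(a)\ge0,\qquad\nu^c(a)\ge0,\qquad
G(a)\asymp\nu^\phi(a)+\nu^c(a)+|a-a^*|^2 .
\end{equation}
The last relation uses \eqref{eq:ham}, $\Gamma^*\in[\gamma_0,\gamma_1]$, and $-(m^*)'\asymp1$.

\medskip\noindent\textbf{Step 3: a stopping argument.}
Write $G=G(a)$, and put
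\[
\tau=\inf\{t:|D_t|=1\}\wedge T,\qquad g=\EQ\int_0^\tau G\,dt.
\]
The drift in \eqref{eq:D} is at most $CG+|\Delta c|$ in absolute value. Before $\tau$ we have $|D|\le1$, and $2|D||\Delta c|\le D^2+CG$. It\^o's formula gives
\[
\EQ D_{t\wedge\tau}^2\le Cg+\int_0^t\EQ D^2_{s\wedge\tau}\,ds .
\]
By Gronwall's lemma, $\sup_t\EQ D^2_{t\wedge\tau}\lesssim g$. In particular $\Q(\tau<T)\lesssim g$. After $\tau$, use \eqref{eq:cond} for both $X$ and $X^*$, together with $G\lesssim1+|z^*|$. This gives
\begin{equation}\label{eq:stop}
\|G\|_1\lesssim g,\qquad
\sup_t\EQ\big[D_t^2e^{j|D_t|}\big]\le C_jg,\qquad
\big\langle\xi^2e^{j|\xi|}\big\rangle\le C_jg .
\end{equation}
The third bound follows from the first two, because $\xi^2e^{j|\xi|}\le C_j(D^2e^{j|D|}+|\Delta c|^2)$.

\medskip\noindent\textbf{Step 4: equivalence of loss and gap.}
By \eqref{eq:mean} and \eqref{eq:foc}, $-\langle\xi\rangle\lesssim\|G\|_1$. Then \eqref{eq:Phi} and \eqref{eq:stop} give $\cL(a)\lesssim\|G\|_1$.

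For the converse, apply It\^o's formula to $\beta e^{qD}$. The stochastic integral is a martingale by \eqref{eq:cond}. Thus
\begin{align*}
\cL(a)&\ge\big\langle(1-e^{q\xi})/q\big\rangle\\
&=\EQ\int_0^T\beta e^{qD}\Big[\nu^\phi(a)+\frac{1-q}2|\Delta\phi|^2+\Delta c-k^*\frac{(c/c^*)^q-1}q\Big]dt .
\end{align*}
The function $c\mapsto c^q$ is strongly concave on $\mathcal I$, and $k^*=c^*m^*(c^*)\asymp1$. So the last two terms in the bracket sum to at least $\nu^c(a)+C^{-1}|\Delta c|^2$. The bracket is therefore at least $C^{-1}G$. Keeping only $t\le\tau$ gives $\cL(a)\gtrsim g\gtrsim\|G\|_1$. This proves (a), and it also shows that $g\asymp\eps\le C$.

\medskip\noindent\textbf{Step 5: the adjoints.}
By \eqref{eq:adjoint} and Bayes' formula,
\begin{equation}\label{eq:ratio}
\beta_t(\varrho_t-1)=\EQ_t\Big[\int_t^T\beta k^*(\Psi-1)\,ds+\beta_T(\Psi_T-1)\Big].
\end{equation}
Hence $\beta_t(\varrho_t-1)+\int_0^t\beta k^*(\Psi-1)\,ds$ is a $\Q$-martingale with Brownian coefficient $\beta\varrho\Delta z$. Jensen's inequality, the It\^o isometry, \eqref{eq:Phi}, and \eqref{eq:stop} give
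\[
\sup_t\EQ(\varrho_t-1)^2+\|\varrho\Delta z\|_2^2\lesssim\big\langle(\Psi-1)^2\big\rangle\lesssim\eps .
\]
Where $|D|\le1$, we have $\varrho\asymp1$ and $|N|\lesssim|\varrho-1|$. Elsewhere $|N|\lesssim|D|$. Thus $\|N\|_2^2\lesssim\eps$. Splitting at $\tau$ and using \eqref{eq:cond},
\[
\|\Delta z\|_2^2\lesssim\|\varrho\Delta z\|_2^2+\Q(\tau<T)\lesssim\eps .
\]
Since $\log(\lambda/\lambda^*)=N-D$ and $\Delta(Z/\lambda)=\Delta z-\Delta\phi$, part (b) follows.\qed

\subsection{The Decoder and Proof of Theorem~\ref{thm:general}(c)}

For CRRA utility, write
\[
F=\Lambda X^{\gamma-1},\qquad h=z-(1-\gamma)\phi .
\]
Then $h$ is the Brownian coefficient of $\log F$, and $\mu=\theta+h-\gamma\phi$.

\begin{lemma}\label{lem:decoder}
Almost everywhere,
\begin{equation}\label{eq:dec}
|\widehat a-a^*|^2\lesssim G(\widehat a)\lesssim\big(\eta+|\Delta\phi|+|\Delta z|+|D|+|N|\big)^2 .
\end{equation}
For CRRA utility,
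\begin{equation}\label{eq:deccrra}
|\widehat a-a^*|^2\lesssim G(\widehat a)\lesssim\big(\eta+|\Delta h|+|\log(F/F^*)|\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The argument is pointwise. It uses only \eqref{eq:foc} for $\widehat a$ and the bounds on $m^*$.

Put $x=\widehat\phi-\phi^*$ and $\delta_1=\eta+|\Delta\mu+\widehat\Gamma\Delta\phi|$. Taking $\phi'=\phi^*$ in \eqref{eq:vi} gives
\[
\nu^\phi(\widehat a)+\widehat\Gamma|x|^2\le\delta_1|x| .
\]
As $\nu^\phi(\widehat a)\ge0$, we obtain $\nu^\phi(\widehat a)+|x|^2\lesssim\delta_1^2$.

Next put $y=\widehat c-c^*$ and $\widehat m=m\lambda/\widehat\lambda$. Optimality of $\widehat c$ gives $(\widehat m(\widehat c)-1)y\ge0$. Therefore
\[
\nu^c(\widehat a)+C^{-1}y^2\le(1-m^*(\widehat c))y\le|\widehat m(\widehat c)-m^*(\widehat c)|\,|y| .
\]
We have $|\log(\widehat m(\widehat c)/m^*(\widehat c))|\le\delta_2$, where
\[
\delta_2=\eta+\Big|\log\frac{\psi(\widehat cX)}{\psi(\widehat cX^*)}-N\Big| .
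\]
If $\delta_2\le1$, then $|\widehat m(\widehat c)-m^*(\widehat c)|\lesssim\delta_2$, so $\nu^c(\widehat a)+y^2\lesssim\delta_2^2$. If $\delta_2>1$, this bound holds because its left side is bounded.

Thus $G(\widehat a)\lesssim\delta_1^2+\delta_2^2$. Now $\Delta\mu=\Delta z-\Delta\phi$ and \eqref{eq:psi} give \eqref{eq:dec}. For CRRA utility $\widehat\Gamma=\gamma$, so $\delta_1=\eta+|\Delta h|$ and $\delta_2=\eta+|\log(F/F^*)|$.
\end{proof}

Integrating \eqref{eq:dec} and using part (b) bounds the first two terms in Theorem~\ref{thm:general}(c). Part (a), applied to $\widehat a$, bounds the third.\qed

\section{Improved Rates for Adapted References}\label{app:crra}

We prove Theorem~\ref{thm:crra}. By Lemma~\ref{lem:apriori}, $F\asymp F^*\asymp1$. Put
\[
V=F/F^*-1,\qquad H=(1+V)\Delta h .
\]
Then $|V|\le C$, and \eqref{eq:deccrra} gives
\begin{equation}\label{eq:VH}
|\widehat a-a^*|^2\lesssim G(\widehat a)\lesssim(\eta+|V|+|H|)^2 .
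\end{equation}

\noindent\textbf{Step 1: the error equation.}
We have $\log(1+V)=N-(1-\gamma)D$ and $\Delta z=\Delta h+(1-\gamma)\Delta\phi$. By the equations for $N$ and $D$, the $\Q$-drift of $dV/(1+V)$ is
\[
-\Delta k+(1-\gamma)\Big[\Delta c-\mu^*\cdot\Delta\phi+\frac\gamma2|\Delta\phi|^2-\Delta\phi\cdot\Delta h\Big].
\]
Since $m^*(s)=\kappa s^{-\gamma}/F^*$ and $k=\kappa c^{1-\gamma}/F$,
\[
(1-\gamma)\int_{c^*}^cm^*(s)\,ds=(1+V)k-k^*=\Delta k+kV .
\]
Consequently $V_T=0$ and
\begin{equation}\label{eq:V}
dV=(\widetilde kV+f)\,dt+H\cdot d\WQ,\qquad
f=(1-\gamma)\big[(1+V)G(a)-\Delta\phi\cdot H\big],
\end{equation}
where $\widetilde k=(1+V)k\ge0$. Theorem~\ref{thm:general} gives $\|\Delta\phi\|_2+\|H\|_2\lesssim\sqrt\eps$ and $\|G(a)\|_1\lesssim\eps$. Hence $\|f\|_1\lesssim\eps$.

\medskip\noindent\textbf{Step 2: weighted energy.}
Let $\chi$ be even, convex, and $C^2$, with $\chi(0)=0$. Since $\widetilde kV\chi'(V)\ge0$, It\^o's formula gives
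\[
\EQ\chi(V_t)+\frac12\EQ\int_t^T\chi''(V)|H|^2ds\lesssim\eps\sup_{|x|\le C}|\chi'(x)| .
\]
Taking $\chi(x)=\sqrt{x^2+\delta^2}-\delta$ and letting $\delta\downarrow0$ shows that $\sup_t\EQ|V_t|\lesssim\eps$. As $|V|+\eps\le C$, it follows that
\[
\big\|\,|V|+\eps\,\big\|_p^p\lesssim\eps\qquad(1\le p\le2).
\]
Now take $\chi''(x)=(|x|+\eps)^{p-2}$. Then $\sup_{|x|\le C}|\chi'|\lesssim K_p$, where $K_p=1/(p-1)$ for $p>1$ and $K_1=\ell(\eps)$. By H\"older's inequality,
\[
\|H\|_p^p\le\big\|(|V|+\eps)^{p-2}|H|^2\big\|_1^{p/2}\,\big\|(|V|+\eps)^p\big\|_1^{1-p/2}\lesssim K_p^{p/2}\eps .
\]
Inserting these bounds in \eqref{eq:VH} proves \eqref{eq:Lp} and \eqref{eq:L1}.\qed

\section{Improved Rates for Factor-Feedback References}\label{app:markov}

The hypotheses of Theorem~\ref{thm:markov} hold here, and $U(x)=x^{1-\gamma}/(1-\gamma)$. Constants may depend on the model, $\cD$, and $p$, but never on the reference.

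\subsection{Parabolic Facts and the Reduced Value Functions}

Let $\mathcal G_Y$ be the generator of $Y$. Let $W^{1,2}_s$ be the parabolic Sobolev space with one time derivative and two space derivatives in $L^s$. We use the following classical results.
\begin{enumerate}[label=(P\arabic*)]
\item \emph{Linear theory} \citep[Chapter~IV, \S\S9--10]{LSU}. Let $1<s<\infty$, and let $\cA$ be $\partial_t+\mathcal G_Y$ plus locally bounded Borel terms of order at most one. On a cylinder over a ball, $\cA u=f\in L^s$ with zero terminal and lateral data has a unique solution, and $\|u\|_{W^{1,2}_s}\le C\|f\|_{L^s}$. For $\mathcal C_L=[t_0,T]\times\mathbb B_L$ with $t_0\ge0$, and $u\in W^{1,2}_s(\mathcal C_{L+1})$ with $u(T,\cdot)=0$,
\[
\|u\|_{W^{1,2}_s(\mathcal C_L)}\le C\big(\|\cA u\|_{L^s(\mathcal C_{L+1})}+\|u\|_{L^s(\mathcal C_{L+1})}\big).
\]
The constants depend on the lower-order coefficients only through their bounds.
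\item \emph{Embedding} \citep[Chapter~II, Lemma~3.3]{LSU}. On such a cylinder, the $W^{1,2}_s$ norm controls $u$ and $\nabla u$ in $L^p$ if $1<s<d+2$ and $\frac1p=\frac1s-\frac1{d+2}$. It controls them in a H\"older norm if $s>d+2$.
\item \emph{It\^o--Krylov formula} \citep[Chapter~2, \S10]{Krylov}. It\^o's formula holds for $u(t,Y_t)$ if $u\in W^{1,2}_{s,\rm loc}$ with $s>d+2$.
\item \emph{Density lower bound} \citep{Aronson}. Add a bounded Borel function of $(t,y)$ to the drift of $Y$, and kill $Y$ when it leaves an open ball $O\ni y_0$. The resulting density is bounded below on each compact subset of $(0,T]\times O$. The positive lower bound depends on the added drift only through its supremum. This follows from the lower bound for Green's functions and the Chapman--Kolmogorov equation. It applies because the Lipschitz diffusion matrix allows $\mathcal G_Y$ to be written in divergence form.
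\end{enumerate}

For an action $a'=(\phi',c')$, define
\[
\cA^{a'}u=\partial_tu+\mathcal G_Yu+(1-\gamma)\Big[\phi'\cdot\sigma_Y^\top\nabla u+\Big(r-c'+\theta\cdot\phi'-\frac\gamma2|\phi'|^2\Big)u\Big].
\]
Under that action, the drift of $X^{1-\gamma}u(t,Y)$ is $X^{1-\gamma}\cA^{a'}u$. Fix $s_0>d+2$.

\begin{lemma}\label{lem:pde}
There are positive $F,F^*\in W^{1,2}_{s_0,\rm loc}([0,T]\times\R^d)$, equal to $1$ at time $T$, such that $|\log F|+|\log F^*|\le C(1+|y|)$ and, almost everywhere,
\begin{equation}\label{eq:hjb}
\max_{a'\in E(t,y)\times\mathcal I}\frac{\cA^{a'}F^*+\kappa(c')^{1-\gamma}}{1-\gamma}=0,
\qquad
\cA^aF+\kappa c^{1-\gamma}=0 .
\end{equation}
The maximizer $a^*(t,y)$ is optimal. From every restart point, $\Lambda=X^{1-\gamma}F(t,Y)$ and $h=\sigma_Y^\top\nabla F/F$. The same holds for starred quantities.
\end{lemma}

\begin{proof}
By Gronwall's lemma, $\sup|Y|\le C(1+|y|+\sup|\int\sigma_Y\,dW|)$ for a restart at $(t,y)$. Since $\sigma_Y$ is bounded, every admissible control satisfies
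\begin{equation}\label{eq:mom}
\E_{t,y}\sup_{s\ge t}\big(e^{j|Y_s|}+e^{j|\log(X_s/X_t)|}\big)\le e^{C_j(1+|y|)}\qquad(j\ge1).
\end{equation}
The second equation in \eqref{eq:hjb} is the first with a one-point action set, so we treat the first. It is semilinear. On $[0,T]\times\mathbb B_L$ its nonlinearity is Lipschitz in $(u,\nabla u)$. By (P1) and a contraction on successive short time intervals, it has a solution $F_L\in W^{1,2}_{s_0}$ there, with terminal and lateral value $1$.

Apply (P3) along a Borel maximizer. With $\tau_L$ the exit time from $\mathbb B_L$, capped at $T$, and $X_t=1$,
\[
F_L(t,y)=\E_{t,y}\Big[\int_t^{\tau_L}\kappa(cX)^{1-\gamma}ds+X_{\tau_L}^{1-\gamma}\Big].
\]
By \eqref{eq:mom} and Jensen's inequality, $|\log F_L|\le C(1+|y|)$ uniformly in $L$. Apply (P1) and (P2) to $F_L-1$, using the linear equation given by the maximizer. A subsequence converges weakly in $W^{1,2}_{s_0,\rm loc}$, and locally uniformly together with its gradients. The limit solves \eqref{eq:hjb}.

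By (P3), $U(X)F^*(t,Y)+\int\kappa U(cX)\,dt$ is a local supermartingale for every admissible control, and a local martingale for $a^*$. It is uniformly integrable by \eqref{eq:mom}. Hence $a^*$ is optimal, and \eqref{eq:adjoint} identifies $\Lambda^*$. The same argument identifies $\Lambda$. The formulas for $h$ and $h^*$ follow from (P3).
\end{proof}

Since $\mu^*=\theta+h^*-\gamma\phi^*$, subtracting the value at $a^*$ in \eqref{eq:hjb} gives
\begin{equation}\label{eq:hjbgap}
\frac{\cA^{a'}F^*+\kappa(c')^{1-\gamma}}{1-\gamma}=-F^*G(a').
\end{equation}
In particular the first-order conditions in \eqref{eq:foc} hold pointwise. On compact sets $m^*(s)=\kappa s^{-\gamma}/F^*$ has the bounds used in Lemma~\ref{lem:decoder}. So \eqref{eq:deccrra} holds on $\cD$.

\subsection{Proof of Theorem~\ref{thm:markov}(a)}

\noindent\textbf{Step 1: from the loss to a local $L^1$ bound.}
Put $w=(F^*-F)/(1-\gamma)$ and $f=F^*G(a)\ge0$. By \eqref{eq:hjb} and \eqref{eq:hjbgap},
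\[
\cA^aw=-f,\qquad w(T,\cdot)=0 .
\]
By (P3), \eqref{eq:mom}, and monotone convergence,
\[
w(t,y)=\E_{t,y}\int_t^T(X_s/X_t)^{1-\gamma}f(s,Y_s)\,ds\ge0.
\]
Also $w(0,y_0)=F^*(0,y_0)\eps$. Therefore
\begin{equation}\label{eq:occ}
\E\int_0^T(X_t/x_0)^{1-\gamma}(f+w)(t,Y_t)\,dt\le(1+T)F^*(0,y_0)\,\eps .
\end{equation}

Let $\cD'=[t_0,T]\times\mathbb B_{L+1}$, and choose an open ball $O$ containing $\mathbb B_{L+1}$ and $y_0$. Until $Y$ leaves $O$, the weight $(X_t/x_0)^{1-\gamma}$ is at least a positive constant times the stochastic exponential of $(1-\gamma)\int\phi\cdot dW$. Under the measure defined by this exponential, $Y$ has the additional bounded drift $(1-\gamma)(\sigma_Y\phi)(t,Y_t)$. Now (P4) and \eqref{eq:occ} give
\[
\|f\|_{L^1(\cD')}+\|w\|_{L^1(\cD')}\lesssim\eps .
\]

\noindent\textbf{Step 2: parabolic smoothing.}
Both $f$ and $w$ are bounded on $\cD'$, uniformly in the reference. This follows from Lemma~\ref{lem:pde} and the local boundedness of $\nabla F^*$. Define $s\in(1,d+2)$ by $\frac1s=\frac1p+\frac1{d+2}$. Interpolation gives $\|f\|_{L^s(\cD')}+\|w\|_{L^s(\cD')}\lesssim\eps^{1/s}$. By (P1) and (P2),
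\[
\|w\|_{L^p(\cD)}+\|\nabla w\|_{L^p(\cD)}\lesssim\eps^{\frac1p+\frac1{d+2}} .
\]
On $\cD$ we have $|\Delta h|+|\log(F/F^*)|\lesssim|w|+|\nabla w|$. So \eqref{eq:deccrra} proves \eqref{eq:local}. With $p=2$ it also proves \eqref{eq:localgap}.\qed

\subsection{Proof of Theorem~\ref{thm:markov}(b)}

The market is now bounded, so Appendices~\ref{app:general} and~\ref{app:crra} apply. In particular $F\asymp F^*\asymp1$ at every restart point. Replace $Y_t$ by $e^{-b_1t}Y_t-\int_0^te^{-b_1s}b_0\,ds$. We may then assume that $b_Y=0$ and that $\sigma_Y$ depends only on $t$. The constants in (P1) are now the same for all translates of a unit cylinder.

\medskip\noindent\textbf{Step 1: the optimal drift is Lipschitz.}
By (P1) and (P2), $\nabla F^*$ is bounded. The nonlinearity in the first equation of \eqref{eq:hjb} is a constant multiple of a maximum over the fixed compact set $\mathcal K\times\mathcal I$. It is Lipschitz in $(u,\nabla u)$, and Lipschitz in $y$ when these arguments are bounded.

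Hence $u(t,y)=F^*(t,y+x)-F^*(t,y)$ is a bounded solution of a linear equation with bounded coefficients, zero terminal value, and source bounded by $C|x|$. The Feynman--Kac formula gives $|u|\lesssim|x|$. Then (P1) and (P2) give $|\nabla u|\lesssim|x|$. Thus $h^*$ is bounded and Lipschitz in $y$.

The weight $\pi^*$ maximizes $(\alpha+vh^*)^\top\pi-\frac\gamma2\pi^\top\Sigma\pi$ over $\mathcal K$. Uniform strong concavity makes it Lipschitz in $y$ as well. So $z^*=h^*+(1-\gamma)\phi^*$ is bounded and Lipschitz in $y$, uniformly in $t$. Moreover $G:=G(a)\le\bar G$ for a constant $\bar G$.

\medskip\noindent\textbf{Step 2: a logarithmic Sobolev inequality.}
Under $\Q$,
\[
dY=\sigma_Y(t)z^*(t,Y)\,dt+\sigma_Y(t)\,d\WQ.
\]
By Gronwall's lemma, $Y_t$ is a Lipschitz function of $\WQ$ in Cameron--Martin directions, uniformly in $t$. Write $\Ent(\Xi)=\EQ[\Xi\log\Xi]-\EQ\Xi\,\log\EQ\Xi$. The inequality of \citet{Gross} bounds $\Ent(\Xi^2)$ by twice the mean squared Cameron--Martin gradient of a Wiener functional $\Xi$.

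Here $V_t=V(t,Y_t)$, where $V(t,\cdot)$ is bounded and $C^1$, and $H=\sigma_Y^\top\nabla V$. By the chain rule and ellipticity,
\begin{equation}\label{eq:lsi}
\Ent(V_t^2)\lesssim\EQ|H_t|^2 .
\end{equation}

\noindent\textbf{Step 3: the logarithmic gain.}
Let $\mathcal E=\sup_t\EQ V_t^2+\|H\|_2^2$, which is finite. Apply It\^o's formula to $V^2$ in \eqref{eq:V}, and absorb the term $|V||H|$ by Young's inequality and Gronwall's lemma. This gives
\begin{equation}\label{eq:energy}
\mathcal E\lesssim\|VG\|_1\lesssim\sqrt\eps\,\|V^2G\|_1^{1/2}.
\end{equation}
The entropy inequality states that, for bounded $\varphi$,
\[
\EQ[V_t^2\varphi]\le\Ent(V_t^2)+\EQ[V_t^2]\log\EQ e^\varphi.
\]
Take $\varphi=\ell(\eps)G_t/\bar G$. By convexity $e^\varphi\le1+(2+1/\eps)G_t/\bar G$. Therefore
\[
\int_0^T\log\EQ e^{\varphi}\,dt\le(2+1/\eps)\|G\|_1/\bar G\le C .
\]
Together with \eqref{eq:lsi}, this yields $\ell(\eps)\|V^2G\|_1\lesssim\mathcal E$. Substitution in \eqref{eq:energy} gives $\mathcal E\lesssim\eps/\ell(\eps)$. Now \eqref{eq:VH}, and Theorem~\ref{thm:general}(a) applied to $\widehat a$, prove \eqref{eq:log}.\qed

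\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $\mathcal S$ be a progressive set for the filtration of $Y$, and take $\phi=(\one_{\mathcal S},0,\dots,0)$. Since $W^0$ is independent of $Y$,
\[
F_t=\E_t[X_t/X_1]=\E_t\exp\Big(\int_t^1\one_{\mathcal S}\,ds\Big)\in[1,e],
\qquad
\eps=F_0-1\asymp\E\int_0^1\one_{\mathcal S}\,ds .
\]
Here $F^*=1$, $H$ is the Brownian coefficient of $F$, and $\widehat\phi=\Pi_{\mathcal K}(H/(2F))$. With Theorem~\ref{thm:general}(a), we get
\begin{equation}\label{eq:low}
|\widehat a|\ge\min\{1,|H|/6\},\qquad\cL(\widehat a)\gtrsim\|\widehat a\|_2^2 .
\end{equation}

\noindent\textbf{(i) A rare event that is remembered.}
Choose an event $A$ of probability $\delta$ determined by $Y_{1/2}$. Let
\[
\mathcal S=\{(t,\omega):t>\tfrac12,\ \omega\in A,\ Y^1_t>Y^1_{1/2}\}.
\]
Then $\eps\asymp\delta$. On $A$ and for $t>\frac12$, the processes $F$ and $H$ equal fixed functionals of the increments of $Y$ after time $\frac12$. These functionals are independent of $A$.

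The functional giving $H$ is nonzero. Indeed, on $A$ the martingale $F_t\exp(\int_{1/2}^t\one_{\mathcal S}\,ds)$ has a conditionally nonconstant terminal value. By \eqref{eq:low}, $\|\widehat a\|_p^p\gtrsim\delta$ and $\cL(\widehat a)\gtrsim\delta$.

\medskip\noindent\textbf{(ii) A Gaussian tail.}
Let $\mathcal S=\{t>\frac12,\ Y^1_{1/2}>L\}$ with $L\to\infty$. Then $\eps\asymp e^{-L^2}/L$, so $L\asymp\sqrt{\ell(\eps)}$. Let $\mathfrak n_s$ be the $N(0,s)$ density. For $t<\frac12$,
\[
F_t=1+(\sqrt e-1)\,\mathbb P(Y^1_{1/2}>L\mid\mathcal F_t),
\qquad
|H_t|=(\sqrt e-1)\,\mathfrak n_{1/2-t}(L-Y^1_t).
\]
Hence $\E|H_t|=(\sqrt e-1)\mathfrak n_{1/2}(L)\asymp L\eps$. Since $|H_t|\le1$ for $t\le\frac14$, \eqref{eq:low} gives $\|\widehat a\|_1\gtrsim L\eps$.

\medskip\noindent\textbf{(iii) and (iv) A small parabolic cylinder.}
Let $\mathcal S=\{t\ge1-\delta^2,\ |Y_t-\bar y|\le\delta\}$, and put $u(t,y)=\E_{t,y}\int_t^1\one_{\mathcal S}\,ds$. Then $u\le F-1\le2u$. Let $\mathbf e$ be a unit vector in $\R^d$, and let $\mathcal T=[1-\delta^2,1-\delta^2/2]$.

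By Brownian scaling, there are $c_1,n_0>0$, depending only on $d$, such that
\[
u(t,y)\ge c_1\delta^2,\qquad u(t,y+n_0\delta\mathbf e)\le\tfrac14c_1\delta^2
\qquad(t\in\mathcal T,\ |y-\bar y|\le\delta).
\]
So $F$ falls by at least $c_1\delta^2/2$ along each of these segments. Integrate over $y$ and $t$. The average of $|\nabla F|$ over
\[
\mathcal B=\mathcal T\times\{|y-\bar y|\le(n_0+1)\delta\}
\]
is then at least a constant times $\delta$. By (P1) and (P2) on unit cylinders, $|H|=|\nabla F|$ is bounded uniformly in $\delta$ and $\bar y$. From \eqref{eq:low} and Jensen's inequality,
\begin{equation}\label{eq:box}
\int_{\mathcal B}|\widehat a|^p\,dy\,dt\gtrsim\delta^{p+d+2}.
\end{equation}

For $\bar y=0$ we have $\eps\asymp\delta^{d+2}$, and $\mathcal B\subset\cD$ for small $\delta$. This proves (iii).

Now take $\bar y=\mathbf e/\delta$. On $[1-\delta^2,1]\times\{|y-\bar y|\le(n_0+1)\delta\}$ we have $|y|^2/(2t)=1/(2\delta^2)+O(1)$. The density of $Y_t$ there is comparable to $e^{-1/(2\delta^2)}$. Hence $\eps\asymp\delta^{d+2}e^{-1/(2\delta^2)}$ and $\ell(\eps)\asymp\delta^{-2}$. By \eqref{eq:low} and \eqref{eq:box} with $p=2$, $\cL(\widehat a)\gtrsim\delta^2\eps$. This proves (iv).\qed

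\subsection{Proof of Proposition~\ref{prop:rigid}}

\noindent\textbf{Step 1: the optimum is interior.}
The unconstrained optimum is given by the martingale method \citep{KLS}. It satisfies $U'(X_1^*)=\lambda_0^*e^{-W_1-1/2}$, where $\lambda_0^*$ is fixed by the budget. So $X_1^*=\mathsf x(W_1)$, where $\mathsf x$ maps $\R$ onto $(0,\infty)$ and $\mathsf x'=\mathsf x/R(\mathsf x)$. Moreover
\[
X_t^*=\E\big[\mathsf x(y+W_{1-t}-(1-t))\big]\big|_{y=W_t}.
\]
Differentiating in $y$ gives $\phi^*\in[1/\gamma_1,1/\gamma_0]$, and $\phi^*$ is smooth in $(t,W_t)$ for $t<1$. This control is feasible, and hence optimal. It stays at distance at least $1$ from the boundary of $\mathcal K$. By \eqref{eq:adjoint}, $\lambda_t^*=\lambda_0^*e^{-W_t-t/2}$. Thus $\mu^*=0$, and $z^*=\phi^*-1$ is bounded.

\medskip\noindent\textbf{Step 2: the perturbation.}
By \eqref{eq:adjoint}, $\Gamma^*_t=\EQ_t[R(X_1^*)]=\Gamma^*(t,W_t)$. This function is a ratio of two solutions of the backward heat equation. It is smooth for $t<1$, and it tends to the nonconstant function $R\circ\mathsf x$ as $t\uparrow1$.

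We can therefore choose $u\in C_c^\infty((\frac12,1)\times\R)$ with $|u|\le1$ such that $u\,\partial_y\Gamma^*$ is nonnegative and not identically zero. Take
\[
\phi=\phi^*+\delta u(t,W_t),\qquad0<\delta\le1.
\]
Then $G(a)=\frac12\Gamma^*\delta^2u^2$, so $\eps\asymp\delta^2$ by Theorem~\ref{thm:general}(a).

\medskip\noindent\textbf{Step 3: a first-order adjoint error.}
Put $M=\int_0^1u\,d\WQ$. By \eqref{eq:D}, $D_1=\delta M-\frac12\delta^2\int_0^1u^2dt$. By \eqref{eq:psi} and dominated convergence,
\[
(\Psi_1-1)/\delta\longrightarrow(1-R(X_1^*))M\quad\text{in }L^2(\Q).
\]
We have $\varrho_t=\EQ_t\Psi_1$ by \eqref{eq:ratio}, and $d\Gamma^*=\partial_y\Gamma^*d\WQ$. Therefore, in $L^2(\Q)$,
\[
\frac{\varrho_{1/2}-1}\delta\longrightarrow-S,
\qquad
S=\EQ_{1/2}\int_{1/2}^1(u\,\partial_y\Gamma^*)(t,W_t)\,dt .
\]
Since $\Q$ is equivalent to $\mathbb P$, $S>0$ almost surely. Since $u$ has compact support and $W$ has bounded $\Q$-drift, $S$ is arbitrarily small when $|W_{1/2}|$ is large. So $S$ is not constant.

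Write $-S=-\EQ S+\int_0^{1/2}\varsigma\,d\WQ$, where $\varsigma\ne0$. By the It\^o isometry, $\varrho\Delta z/\delta\to\varsigma$ in $L^2(dt\otimes d\Q)$ on $[0,\frac12]$. As $\varrho\to1$ in measure, $\Delta z/\delta\to\varsigma$ in measure there.

\medskip\noindent\textbf{Step 4: the recovered control.}
On $[0,\frac12]$ we have $X=X^*$, $\phi=\phi^*$, and $\mu=\Delta z$. Hence
\[
|\widehat\phi-\phi^*|\ge\min\{1,|\Delta z|/\gamma_1\}.
\]
Choose a compact $\cD_0\subset(0,\frac12]\times\R$ with $\|\varsigma\one_{\cD_0}(t,W_t)\|_1>0$. By Fatou's lemma,
\[
\liminf_{\delta\downarrow0}\delta^{-1}\big\|(\widehat\phi-\phi^*)\one_{\cD_0}(t,W_t)\big\|_1>0 .
\]
This is the first claim. The second follows from the Cauchy--Schwarz inequality and Theorem~\ref{thm:general}(a).\qed

\end{document}
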